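# Piecewise quadratic approximation beats $L_1$ minimization on Bernoulli–Gaussian signals for every matrix with a large, almost Euclidean kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** We study noiseless sparse recovery by the piecewise quadratic approximation (PQA) of the $L_0$ norm and the iterative algorithm of Li, Bai, Yu and Yuan. The measurement matrix is deterministic. We assume only that its kernel has dimension at least $n/K$ and satisfies $\|h\|_2\le K\|h\|_1/\sqrt n$. The entries of the signal are independent, standard Gaussian with probability $p$ and zero otherwise. When $n$ and the scaling parameter $t$ exceed fixed powers of $K$, we prove that the algorithm has a sharp phase transition in $p$. At distance $\varepsilon$ below it, with high probability, the algorithm goes from the least-norm solution to the exact signal in $\lceil\log_2(1/\varepsilon)\rceil$ steps. Above it, with high probability, no stationary point is close to the signal. The transition lies strictly above that of $L_1$ minimization for the same matrix, by an amount of order $1/t$ with constants depending only on $K$. For Gaussian matrices we find the transition explicitly. An example shows that, for $t\ge1$, the guaranteed gain must decay polynomially in $K$.

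**Keywords** sparse optimization, non-convex approximation, phase transition, deterministic matrices

**MSC(2010)** 90C26, 94A12, 60D05

## 1 Introduction

A basic task of compressed sensing is to find a sparse vector $x^*\in\mathbb R^n$ from $b=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The standard tractable method is $L_1$ minimization,
$$\min\ \|x\|_1\quad\text{subject to}\quad Ax=b. \tag{1.1}$$
For Gaussian matrices, the largest density of nonzero entries that (1.1) can handle is given by the Donoho–Tanner curve [1, 8]. Chen et al. [5] recently proved the same curve for deterministic matrices whose row-space projection satisfies an $\ell_4$ bound. For general matrices the threshold is different, and no formula for it is known.

Non-convex penalties are used in the hope of passing this threshold. Li, Bai, Yu and Yuan [14] proposed the model
$$\text{(PQA)}\qquad \min\ 2\|x/t\|_1-\|x/t\|^2\quad\text{subject to}\quad Ax=b,$$
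where $\|\cdot\|$ is the Euclidean norm, together with a proximal gradient algorithm. They proved that its accumulation points are stationary. Their experiments show much more: the algorithm has a phase transition above the $L_1$ curve for Gaussian matrices, and it also outperforms $L_1$ on Fourier–wavelet matrices. Yin and Xin [17] report a similar advantage for other penalties, even for ill-conditioned matrices. This suggests that the advantage does not come from any particular random ensemble.

The strict improvements known to us all rely on matrices for which asymptotic calculations are possible. Khajehnejad et al. [13] proved that two steps of reweighted $L_1$ minimization pass the Donoho–Tanner curve for Gaussian matrices and suitable amplitude distributions. Message passing with non-convex shrinkage also passes it [7], and the analysis of message passing extends to semirandom matrices [9]. For Gaussian matrices, Sakata and Obuchi [16] predicted the transition of the minimax concave penalty (MCP) [18] by the replica method.

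For a fixed matrix, the available comparisons say that such algorithms are no worse than (1.1). Yin and Xin [17] showed that their iteration recovers all signals on a given support whenever (1.1) does. Chen and Gu [4] proved convergence for mildly non-convex penalties under the null space property. They also showed that weakly convex penalties have the same null space constant as $L_1$, so these penalties gain nothing in the worst case. They left the comparison on individual signals open.

We prove a strict improvement on typical signals without any random model for the matrix. Suppose that $\ker A$ has dimension at least $n/K$ and that $\|h\|\le K\|h\|_1/\sqrt n$ on $\ker A$. Let $x^*$ be Bernoulli–Gaussian with density $p$, and let $n\ge C_0K^6$ and $t\ge C_0K^{22}$, where $C_0$ is an absolute constant. We define thresholds $p_\infty(A)$ and $p_t(A)$ with the following properties.

1. Problem (1.1) succeeds below $p_\infty$ and fails above it (Theorem 3.2).
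2. Below $p_t$, the algorithm of [14] reaches $x^*$ in finitely many steps from the least-norm solution. Above $p_t$, it fails from every starting point (Theorems 4.2 and 4.3).
3. The gap satisfies $cK^{-31}/t\le p_t-p_\infty\le CK^{10}/t$ (Theorem 3.2).

At distance $\varepsilon$ from the relevant threshold, statements 1 and 2 hold with probability at least $1-C\exp(-cn\varepsilon^2K^{-20})$. Thus the algorithm succeeds essentially whenever the signal is a stationary point, which is the least that any local method requires. The proof compares the two thresholds without computing either of them.

Section 2 introduces the setting and defines the thresholds. Section 3 compares them, and Section 4 analyzes the algorithm. Section 5 locates the transition for two families of matrices, and Section 6 contains concluding remarks.

## 2 The piecewise quadratic approximation and its margin

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $g$ is a standard Gaussian variable. We use the bounds $2s/3\le \mathbb P(|g|\le s)\le s$ for $0\le s\le1$.

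### 2.1 Matrices, signals and the algorithm

**Definition 2.1.** Let $K\ge2$. A matrix $A$ with $n$ columns and kernel $V$ is *$K$-regular* if
$$\dim V\ge n/K\qquad\text{and}\qquad \|h\|\le K\|h\|_1/\sqrt n\quad\text{for all }h\in V. \tag{2.1}$$

Suppose that a multiple of $A$ has restricted isometry constant at most $1/2$ at order $s$. Then $\|h\|\le3\|h\|_1/\sqrt s$ on $V$ (see [12]), so one may take $K=\max\{3\sqrt{n/s},\,n/(n-m)\}$. For fixed $m/n\in(0,1)$, every matrix with this property at an order proportional to $n$ therefore has bounded $K$. Randomly subsampled cosine and Hadamard matrices have $K=O(\log^2n)$ with high probability [10, 15].

From now on $A$ is a fixed $K$-regular matrix. The signal $x^*$ has law $\mu_p$: its entries are independent, zero with probability $1-p$ and standard Gaussian with probability $p$.

We treat a family of penalties that contains (PQA). Let $q:\mathbb R\to\mathbb R$ be odd, nondecreasing and 1-Lipschitz, with $q(u)\ge u/2$ on $[0,1]$. We apply $q$ to vectors coordinatewise, and we put
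$$F_t(x)=\|x\|_1-\sum_{i=1}^n\int_0^{x_i}q(u/t)\,du .$$
For $q(u)=u$, this is the objective of (PQA) multiplied by $t/2$. For $q(u)=\operatorname{sign}(u)\min\{|u|,1\}$, it is MCP. The value $t=\infty$ corresponds to (1.1).

**Algorithm 1** (see [14]). Choose $x^0\in\mathbb R^n$. For $k\ge1$, compute
$$x^k=\arg\min\Big\{\|x\|_1+\frac1{2t}\big\|x-x^{k-1}-t\,q(x^{k-1}/t)\big\|^2:\ Ax=b\Big\}. \tag{2.2}$$

For $q(u)=u$, this strongly convex program is subproblem (3.14) of [14]. A feasible point $x$ is *stationary* if it minimizes the convex function $y\mapsto\|y\|_1-\langle q(x/t),y\rangle$ over the feasible set. The stationary points are exactly the fixed points of (2.2).

### 2.2 The margin

Let $x$ have support $S$. The directional derivative of $F_t$ at $x$ is
$$G_t(x;h)=\sum_{i\in S}\big(\operatorname{sign}x_i-q(x_i/t)\big)h_i+\|h_{S^c}\|_1 .$$
With $H=\{h\in V:\|h\|_1=1\}$, define
$$W_t(x)=\min_{h\in H}G_t(x;h),\qquad B(x)=\min_{h\in H}\|h_{S^c}\|_1 .$$
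We call $W_t$ the *margin*. The signal is stationary if and only if $W_t(x^*)\ge0$. Averaging over $h$ and $-h$ shows that $W_t\le B\le1$. For $x\sim\mu_p$, put
$$\varphi_t(p)=\mathbb E\,W_t(x),\qquad \beta(p)=\mathbb E\,B(x).$$
The function $\beta$ is nonincreasing. We first show that both random variables are concentrated.

**Lemma 2.2.** *Let $t\in[1,\infty]$ and $x\sim\mu_p$, and let $Y$ be $W_t(x)$ or $B(x)$. Then*
$$\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{C\lambda^2K^2/n}\qquad\text{for all }\lambda\in\mathbb R .$$
*In particular, $\operatorname{Var}Y\le CK^2/n$ and $\mathbb P(|Y-\mathbb EY|\ge u)\le2e^{-cnu^2/K^2}$.*

*Proof.* We use Marton's form of Talagrand's inequality [2, Theorem 8.6]. Suppose that a function $f$ of independent variables satisfies
$$f(\omega')-f(\omega)\le\sum_ic_i(\omega)\mathbf 1\{\omega_i\ne\omega_i'\},\qquad\sum_ic_i(\omega)^2\le v$$
for all $\omega,\omega'$. Then $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-u^2/(2v)}$, and hence $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2v}$.

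Write $x_i=\omega_i|g_i|$, where $\omega_i\in\{0,\pm1\}$ and the $g_i$ are independent standard Gaussians. For fixed $\omega$, the variable $Y$ is $(K/\sqrt n)$-Lipschitz in $(g_i)$ by (2.1). Let $f(\omega)=\mathbb E[Y\mid\omega]$. Gaussian concentration gives $\mathbb E[e^{\lambda(Y-f)}\mid\omega]\le e^{\lambda^2K^2/(2n)}$.

Let $h\in H$ be a measurable choice of minimizer in the definition of $Y$. Changing $\omega_i$ changes the $i$th term of the objective at $h$ by at most $2(1+|g_i|)|h_i|$. We may therefore take
$$c_i(\omega)=2\,\mathbb E[(1+|g_i|)|h_i|\mid\omega]\le4\,\mathbb E[h_i^2\mid\omega]^{1/2},$$
which gives $v=16K^2/n$. The two bounds on moment generating functions combine to give the claim. □

The next lemma describes how the mean margin depends on $p$ and $t$. It uses random deletion and insertion of nonzero entries. Related couplings appear in [3, 5].

**Lemma 2.3.** *For $0\le p<p'\le1$ and $t\in[1,\infty]$,*
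$$\varphi_t(p')\le\varphi_t(p)-(p'-p)\beta(p), \tag{2.3}$$
$$\varphi_\infty(p')\ge\varphi_\infty(p)-2(1-p/p'). \tag{2.4}$$
*For all $p\in[0,1]$,*
$$|\varphi_t(p)-\varphi_\infty(p)|\le K/t,\qquad\varphi_\infty(p)\ge1-2K\sqrt p. \tag{2.5}$$

*Proof.* Let $x'\sim\mu_{p'}$. Obtain $x\sim\mu_p$ by setting each entry of $x'$ to zero independently with probability $1-p/p'$, and let $S$ be the support of $x$. Given $x$, an entry $x_i'$ with $i\notin S$ is symmetric, and is nonzero with probability $(p'-p)/(1-p)$. Thus
$$\mathbb E[G_t(x';h)\mid x]=G_t(x;h)-\frac{p'-p}{1-p}\|h_{S^c}\|_1 .$$
Choosing $h\in H$ to minimize $G_t(x;\cdot)$ and taking expectations gives (2.3).

In the other direction, $\mathbb E[G_\infty(x;h)\mid x']\le G_\infty(x';h)+2(1-p/p')$ for $h\in H$. Choosing $h$ to minimize $G_\infty(x';\cdot)$ gives (2.4).

Finally, (2.1) implies that for $h\in H$,
$$|G_t(x;h)-G_\infty(x;h)|\le\frac{K\|x\|}{t\sqrt n},\qquad G_\infty(x;h)\ge1-2\|h_S\|_1\ge1-2K\sqrt{|S|/n}.$$
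These bounds yield (2.5). □

The function $\varphi_t$ is a polynomial in $p$, and it is nonincreasing on $[0,1]$. Moreover, $\varphi_t(0)=1$ and $\varphi_t(1)\le\beta(1)=0$.

**Definition 2.4.** The *threshold* $p_t=p_t(A)$ is the smallest zero of $\varphi_t$ in $[0,1]$.

By (2.5), we have $p_\infty\ge1/(4K^2)$.

## 3 Comparison with $L_1$ minimization

### 3.1 Null vectors beyond the $L_1$ threshold

A concave penalty lowers the weights on the support. This helps when every null vector has a fixed share of its mass outside the support. Chen et al. [5] obtained such a bound below the $L_1$ threshold for their class of matrices. We need it above the threshold, where (1.1) no longer provides a dual certificate.

The argument rests on a difference of orders. Raising the density by a factor $1+\theta$ lowers the margin by $O(\theta)$. We show that it leaves only $O(\theta^2n)$ independent null directions that are almost contained in the support. Deleting a fraction $\theta$ of the support then removes all of them.

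Fix a small absolute constant $c_1\in(0,1)$, to be specified in the next proof, and set
$$\theta=\frac{c_1}{K^2},\qquad\beta_0=\frac{\theta^4}{2048K}=\frac{c_1^4}{2048}K^{-9}.$$

**Lemma 3.1.** *If $n\ge K^2/\theta^2$, $p>0$ and $\varphi_\infty(p)\ge-\theta$, then $p\le1-\theta$ and $\beta(p)\ge\beta_0$.*

*Proof.* For a set $S$, let $R_S:V\to\mathbb R^n$ be the map $h\mapsto h_{S^c}$. Let $U_S\subset V$ be the span of its right singular vectors with singular values at most $\theta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $U_S$.

*Step 1.* Suppose that $\varphi_\infty(r)\ge-3\theta$, and let $S$ be the support of $x\sim\mu_r$. We claim that
$$\mathbb E\dim U_S\le C\theta^2n, \tag{3.1}$$
where $C$ does not depend on $c_1$.

Extend the signs of $x$ to a uniform vector $\sigma\in\{\pm1\}^n$ independent of $S$. Put $h=-\Pi\sigma$, so that $\mathbb E\|h\|^2=\mathbb E\dim U_S$. Then
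$$G_\infty(x;h)\le\langle\sigma,h\rangle+2\|h_{S^c}\|_1\le-\|h\|^2+2\theta\sqrt n\,\|h\| .$$
With $W_-=\max\{-W_\infty(x),0\}$, we also have $G_\infty(x;h)\ge-W_-\sqrt n\,\|h\|$. Hence $\|h\|\le(2\theta+W_-)\sqrt n$. Lemma 2.2 gives $\mathbb EW_-^2\le18\theta^2+CK^2/n\le C\theta^2$, and (3.1) follows.

If $p>1-\theta$, then $\varphi_\infty(1)\ge-3\theta$ by (2.4). At density one we have $U_S=V$, so (3.1) gives $1/K\le C\theta^2$. This is false for small $c_1$. Thus $r=p/(1-\theta)\le1$, and by (2.4) the bound (3.1) holds at this density $r$.

*Step 2.* Let $S$ have density $r$. Let $J$ be an independent random set whose indicators $\chi_i$ are independent with mean $\theta$. Then $S\setminus J$ has density $p$, and its complement is $S^c\cup J$. Put
$$H_0=\{h\in H:\|h_{S^c}\|_1\le2\beta_0\}\cup\{0\},\qquad Z=\sup_{h\in H_0}\sum_i(\theta-\chi_i)|h_i|\ge0 .$$
Let $\tau_i$ be independent uniform signs, and put $\xi_i=\tau_i\chi_i$. The contraction principle [2, Theorem 11.6] states that $\mathbb E\sup_y\sum_i\tau_i|y_i|\le\mathbb E\sup_y\sum_i\tau_iy_i$ over any bounded set of vectors $y$. Since $H_0$ depends only on $S$, symmetrization and contraction give
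$$\mathbb EZ\le2\,\mathbb E\sup_{h\in H_0}\sum_i\xi_i|h_i|\le2\,\mathbb E\sup_{h\in H_0}\langle\xi,h\rangle . \tag{3.2}$$

Inverting the singular values of $R_S$ that exceed $\theta$ gives a matrix $\Lambda$, of operator norm at most $1/\theta$, such that $h=\Pi h+\Lambda h_{S^c}$ for all $h\in V$. Hence
$$\langle\xi,h\rangle\le\|\Pi\xi\|\,\|h\|+\|\Lambda^{\mathrm T}\xi\|_4\,\|h_{S^c}\|_{4/3}.$$
Conditionally on $S$, we have $\mathbb E\|\Pi\xi\|^2=\theta\dim U_S$ and $\mathbb E\|\Lambda^{\mathrm T}\xi\|_4^4\le3n/\theta^4$. For $h\in H_0$, we have $\|h\|\le K/\sqrt n$ and
$$\|h_{S^c}\|_{4/3}\le\|h_{S^c}\|_1^{1/2}\|h\|^{1/2}\le(2\beta_0K)^{1/2}n^{-1/4}=\frac{\theta^2}{32}\,n^{-1/4}.$$
Together with (3.1), these bounds give
$$\mathbb E\sup_{h\in H_0}\langle\xi,h\rangle\le CK\theta^{3/2}+\frac\theta{16}=\Big(C\sqrt{c_1}+\frac1{16}\Big)\theta\le\frac\theta8$$
when $c_1$ is small.

By (3.2) and Markov's inequality, $Z\le\theta/2$ with probability at least $1/2$. On this event, every nonzero $h\in H_0$ satisfies $\|h_J\|_1\ge\theta/2\ge2\beta_0$. Every other $h\in H$ satisfies $\|h_{S^c}\|_1>2\beta_0$. So $\|h_{S^c\cup J}\|_1\ge2\beta_0$ on all of $H$, and $\beta(p)\ge\beta_0$ follows. □

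### 3.2 The gap between the thresholds

In the rest of Sections 3 and 4 we assume that
$$A\text{ is }K\text{-regular},\qquad n\ge C_0K^6,\qquad C_0K^{22}\le t<\infty. \tag{H}$$
The absolute constant $C_0$ is chosen so that (H) implies $n\ge K^2/\theta^2$ and
$$t\ge2^{14}K^4/\beta_0^2. \tag{3.3}$$

By (2.5), we have $\varphi_\infty(p_t)\ge-K/t\ge-\theta$. Lemma 3.1 then gives $p_t<1$ and $\beta(p)\ge\beta_0$ for all $p\le p_t$. It follows from (2.3) that
$$\varphi_t(p)\ge\beta_0(p_t-p)\ \ \text{for }p\le p_t,\qquad\varphi_t(p)\le-\beta_0(p-p_t)\ \ \text{for }p\ge p_t. \tag{3.4}$$
The same argument proves (3.4) for $t=\infty$. We abbreviate
$$\eta(\varepsilon)=C\exp(-cn\varepsilon^2K^{-20}).$$

**Theorem 3.2.** *Assume* (H), *and let $x^*\sim\mu_p$.*

(i) *Let $\varepsilon=|p-p_\infty|>0$. With probability at least $1-\eta(\varepsilon)$, the signal is the unique solution of* (1.1) *if $p<p_\infty$, and is not a solution if $p>p_\infty$.*

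(ii) *The thresholds satisfy*
$$\frac{c}{K^{31}t}\le p_t-p_\infty\le\frac{CK^{10}}t .$$

*Proof.* By (3.4) and Lemma 2.2, $W_\infty(x^*)$ has the sign of $p_\infty-p$ with the stated probability. Since (1.1) is convex, this proves (i).

For (ii), put $s=\beta_0^2/(8K^2)$ and $\lambda=s/(2t)$. Let $x\sim\mu_{p_t}$ have support $S$ and signs $\sigma_i$. For $i\in S$, write
$$1-q(|x_i|/t)=(1-\lambda)a_i+e_i,$$
where $a_i\in[-1,1]$ is chosen to minimize $|e_i|$. Set $e_i=0$ off $S$. The assumptions on $q$ give:

- $|e_i|\le\lambda$ if $|x_i|<s$;
- $e_i=0$ if $s\le|x_i|\le t$;
- $|e_i|\le|x_i|/t$ if $|x_i|>t$.

By (3.3), $t\ge\max\{60,1/s\}$. Hence $\mathbb Ee_i^2\le\lambda^2s+t^{-6}\,\mathbb Eg^6\le2\lambda^2s$.

Now decompose
$$G_t(x;h)=(1-\lambda)\Big[\sum_{i\in S}a_i\sigma_ih_i+\|h_{S^c}\|_1\Big]+\lambda\|h_{S^c}\|_1+\sum_{i\in S}e_i\sigma_ih_i. \tag{3.5}$$
Obtain $\tilde x$ from $x$ by reversing the sign of each nonzero $x_i$ independently with probability $(1-a_i)/2$. Since $a_i$ depends only on $|x_i|$, the vector $\tilde x$ also has law $\mu_{p_t}$. The bracket in (3.5) equals $\mathbb E[G_\infty(\tilde x;h)\mid x]$, so its minimum over $H$ has mean at least $\varphi_\infty(p_t)$.

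On $H$, the last sum in (3.5) is at least $-K\|e\|/\sqrt n$. This bound has mean at least $-\lambda K\sqrt{2s}=-\lambda\beta_0/2$. Therefore
$$0=\varphi_t(p_t)\ge(1-\lambda)\varphi_\infty(p_t)+\lambda\beta_0-\lambda\beta_0/2,$$
and so $\varphi_\infty(p_t)\le-\lambda\beta_0/2$. In particular $p_t>p_\infty$, and (2.4) gives $2(1-p_\infty/p_t)\ge\lambda\beta_0/2$. Since $p_t>p_\infty\ge1/(4K^2)$,
$$p_t-p_\infty\ge\frac{\lambda\beta_0}{16K^2}=\frac{\beta_0^3}{256K^4t}.$$
This is the lower bound. The upper bound follows from $-K/t\le\varphi_\infty(p_t)\le-\beta_0(p_t-p_\infty)$. □

## 4 Convergence analysis

So far $p_t$ describes only a local property of $x^*$. A positive margin and weak convexity give a basin of attraction, as in [4]. That basin shrinks to a point as $p$ approaches $p_t$, so it does not show that the algorithm attains the threshold.

We obtain additional growth from the small entries of the signal. At a distance of order $s$ per coordinate, entries smaller than $s$ behave like zeros. This lowers the effective density by an amount of order $s$. Small entries are also the source of the gain in [13], where a Gaussian stability estimate is used. Here a conditional expectation takes its place.

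Define the convex function
$$D(h)=\|x^*+h\|_1-\|x^*\|_1-\langle q(x^*/t),h\rangle,$$
which satisfies $D(h)\ge G_t(x^*;h)$. Let $N_s=\#\{i:0<|x_i^*|\le s\}$.

**Lemma 4.1.** *Assume* (H), *and let $x^*\sim\mu_p$ with $\varepsilon=p_t-p>0$. With probability at least $1-\eta(\varepsilon)$, we have $D\ge0$ on $V$ and*
$$D(h)\ge\frac{\varepsilon\beta_0}4\|h\|_1+\frac3t\|h\|^2\qquad\text{for all }h\in V\text{ with }\|h\|\le32K\sqrt n. \tag{4.1}$$

*Proof.* Let $s$ range over $1,\frac12,\frac14,\dots$, and put $S_s=\{i:|x_i^*|>s\}$. Let $\mathcal F_s$ be generated by the variables $x_i^*\mathbf 1\{|x_i^*|>s\}$. These $\sigma$-fields increase as $s$ decreases, so $M_s=\mathbb E[W_t(x^*)\mid\mathcal F_s]$ is a martingale.

Given $\mathcal F_s$, an entry outside $S_s$ is symmetric, and is nonzero with probability
$$\pi_s=\mathbb P\big(x_1^*\ne0\ \big|\ |x_1^*|\le s\big)\ge2ps/3 .$$
Taking conditional expectations in $G_t(x^*;h)\ge W_t(x^*)\|h\|_1$ gives
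$$\sum_{i\in S_s}\big(\operatorname{sign}x_i^*-q(x_i^*/t)\big)h_i+(1-\pi_s)\|h_{S_s^c}\|_1\ge M_s\|h\|_1 .$$
By continuity in $h$, this holds almost surely for all $h\in V$ at once.

For $i\in S_s$, the $i$th term of $D(h)$ is at least its linearization. For $i\notin S_s$, it is at least $(1-s/t)|h_i|-2|x_i^*|$. Hence
$$D(h)\ge M_s\|h\|_1+(\pi_s-s/t)\|h_{S_s^c}\|_1-2sN_s\qquad(h\in V). \tag{4.2}$$

Call a scale $s$ *large* if $s>8K^2\varepsilon$. If a large scale exists, then $\varepsilon<1/(8K^2)$, and so $p=p_t-\varepsilon\ge1/(8K^2)$. We work on the intersection of three events:

(a) $W_t(x^*)\ge\varepsilon\beta_0/2$, and $M_s\ge\varepsilon\beta_0/2$ for every $s$;

(b) $B(x^*)\ge\beta_0/2$;

(c) $N_s\le2nps$ for every large $s$.

Event (a) fails with probability at most $\eta(\varepsilon)$, by (3.4), Lemma 2.2 and Doob's maximal inequality for the submartingale $e^{-\lambda M_s}$. The same bound holds for (b) by Lemma 2.2. For (c), Chernoff's bound gives failure probability at most $e^{-nps/3}$ at scale $s$. We have $ps\ge\varepsilon$ at every large scale, so summing over these dyadic scales again gives a bound $\eta(\varepsilon)$.

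Event (a) implies $D\ge0$ on $V$. Now let $h\in V$ have $\|h\|=r\sqrt n$ with $0<r\le32K$. Put $\alpha=\beta_0/(2K)$. Since $\alpha r/16\le1$, there is a scale $s$ with $\alpha r/32<s\le\alpha r/16$.

Suppose first that $s$ is not large. Then $r\le512K^3\varepsilon/\beta_0$. By (2.1) and (3.3),
$$\frac3t\|h\|^2\le\frac{3rK}t\|h\|_1\le\frac{\varepsilon\beta_0}4\|h\|_1 .$$
Since $D(h)\ge W_t(x^*)\|h\|_1\ge\varepsilon\beta_0\|h\|_1/2$, inequality (4.1) holds.

Suppose next that $s$ is large. Then $t\ge6/p$, so $\pi_s-s/t\ge ps/2$. By (b) and (2.1), $\|h_{S_s^c}\|_1\ge\beta_0\|h\|_1/2\ge\alpha rn$. Thus (4.2) gives
$$D(h)-\frac{\varepsilon\beta_0}2\|h\|_1\ge nps\Big(\frac{\alpha r}2-4s\Big)\ge\frac{p\alpha^2r^2n}{128}\ge\frac{\beta_0^2}{2^{12}K^4}\|h\|^2 .$$
By (3.3), the right side is at least $3\|h\|^2/t$. □

**Theorem 4.2.** *Assume* (H), *and let $x^*\sim\mu_p$ with $\varepsilon=p_t-p>0$. Put $\Omega=\{x:\|x-x^*\|\le16K\sqrt n\}$. With probability at least $1-\eta(\varepsilon)$, the following statements hold.*

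(i) *For every $x^0\in\Omega$, Algorithm 1 gives $x^k=x^*$ for all $k\ge\log_2(1/\varepsilon)$.*

(ii) *The signal is the only stationary point in $\Omega$, and the only minimizer of $F_t$ among the feasible points of $\Omega$.*

(iii) *The set $\Omega$ contains the origin, the least-norm solution of $Ax=b$, and every solution of* (1.1).

*Proof.* We work on the event of Lemma 4.1 together with the event $\|x^*\|\le2\sqrt n$, which fails with probability at most $e^{-cn}$.

Put $h^k=x^k-x^*$, so that $h^k\in V$ for $k\ge1$. Optimality in (2.2) provides a subgradient $v$ of $\|\cdot\|_1$ at $x^k$ such that
$$v+(x^k-x^{k-1})/t-q(x^{k-1}/t)\perp V .$$
By convexity, and because $q$ is 1-Lipschitz,
$$D(h^k)\le\langle v-q(x^*/t),h^k\rangle\le\frac1t\big(2\|h^{k-1}\|-\|h^k\|\big)\|h^k\|. \tag{4.3}$$
Since $D(h^k)\ge0$, it follows that $\|h^k\|\le2\|h^{k-1}\|$.

If $x^{k-1}\in\Omega$, then (4.1) therefore applies to $h^k$. Combining it with (4.3) and (2.1), we find that either $h^k=0$ or
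$$\|h^k\|\le\frac12\|h^{k-1}\|-\frac{t\varepsilon\beta_0}{16K}\sqrt n\le\frac12\|h^{k-1}\|-16K\varepsilon\sqrt n .$$
By induction, $\|h^k\|\le16K\sqrt n\,\max\{2^{-k}-\varepsilon,0\}$ for $k\ge1$. This proves (i).

Stationary points are fixed points, so (i) gives the first claim in (ii). The second claim follows from (4.1) and the bound $F_t(x^*+h)-F_t(x^*)\ge D(h)-\|h\|^2/(2t)$.

The origin and the least-norm solution lie within $\|x^*\|$ of $x^*$. A solution $\hat x$ of (1.1) satisfies $\|\hat x-x^*\|_1\le2\|x^*\|_1\le4n$, so $\|\hat x-x^*\|\le4K\sqrt n$ by (2.1). This proves (iii). □

Above the threshold, the algorithm cannot even approximate the signal to arbitrary accuracy.

**Theorem 4.3.** *Assume* (H), *and let $x^*\sim\mu_p$ with $\varepsilon=p-p_t>0$. With probability at least $1-\eta(\varepsilon)$, every stationary point is at distance at least $c\varepsilon^4K^{-40}\sqrt n$ from $x^*$. On the same event, for every starting point,*
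$$\liminf_{k\to\infty}\|x^k-x^*\|\ge c\varepsilon^4K^{-40}\sqrt n .$$

*Proof.* Put $\gamma=\varepsilon\beta_0/2$, $s=\gamma^2/(48K^2)$ and $\rho=s^{3/2}/K$. By (3.4), Lemma 2.2 and Chernoff's bound, with the stated probability we have
$$W_t(x^*)\le-\gamma,\qquad N_s\le2sn,\qquad\|x^*\|\le2\sqrt n .$$
Choose $h\in V$ with $\|h\|_1=n$ and $G_t(x^*;h)\le-\gamma n$. Then $\|h\|\le K\sqrt n$.

The set $T=\{i:0<|x_i^*|<\rho|h_i|\}$ has size at most $N_s+\rho^2K^2n/s^2\le3sn$. Hence $\|h_T\|_1\le\gamma n/4$. Passing from $x^*$ to $x^*+\rho h$ reverses no sign outside $T$, so
$$D(\rho h)\le\rho\,G_t(x^*;h)+2\rho\|h_T\|_1\le-\rho\gamma n/2 .$$

Let $x^*+z$ be stationary. We may assume that $\|z\|\le\sqrt n$. Comparing this point with $x^*+\rho h$ in the definition of stationarity gives
$$D(z)\le D(\rho h)+\big\langle q((x^*+z)/t)-q(x^*/t),\,z-\rho h\big\rangle\le-\rho\gamma n/2+\sqrt n\,\|z\| .$$
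On the other hand, $D(z)\ge-\|z\|_1-\|x^*\|\|z\|/t\ge-2\sqrt n\,\|z\|$. Thus $\|z\|\ge\rho\gamma\sqrt n/6$, which is the first claim.

For $k\ge1$, the iterates satisfy $F_t(x^k)-F_t(x^{k+1})\ge\|x^{k+1}-x^k\|^2/(2t)$ (see [14, (3.6)]). If they have an accumulation point, then $F_t(x^k)$ has a finite limit, and so $x^{k+1}-x^k\to0$. The iteration map is continuous, so that accumulation point is stationary. The second claim follows from the first. □

**Corollary 4.4.** *Let $A$ be $K$-regular, let $n\ge C_0K^6$, and take $t=C_0K^{22}$. There is an interval of densities, of length at least $cK^{-53}$, with the following property. For every $p$ in it and $x^*\sim\mu_p$, with probability at least $1-C\exp(-cnK^{-126})$, the signal is not a solution of* (1.1), *while Algorithm 1 started at the least-norm solution returns it exactly within $C\log K$ iterations.*

*Proof.* Take the middle third of $[p_\infty,p_t]$ and apply Theorems 3.2 and 4.2. □

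**Remark 4.5.** For bounded $K$, the gain in Corollary 4.4 is a positive fraction of $n$ additional nonzero entries. The probability tends to one whenever $K=o(n^{1/126})$. In particular, for the subsampled transforms mentioned after Definition 2.1, the gain is at least $n/\operatorname{polylog}n$ entries.

**Remark 4.6.** To keep the iterates bounded, [14, Lemma 3.8] takes $t\ge8\|A^{\mathrm T}(AA^{\mathrm T})^{-1}b\|_1$. For Gaussian matrices with fixed $m/n$ and $p$, this is of order $n$. For $t$ of that order, Theorem 3.2(ii) limits the gap to $O(1/n)$. An improvement of the limiting phase diagram requires $t$ to stay bounded, and Theorem 4.2 shows that a large constant $t$ is safe below the threshold.

## 5 Phase diagrams

### 5.1 Gaussian matrices

Put $w=\mathbb E(1-q(|g|/t))^2$ and
$$\Delta_t(p)=\inf_{\tau\ge0}\Big\{p(1+w\tau^2)+(1-p)\,\mathbb E(|g|-\tau)_+^2\Big\}.$$
The value $w=1$ gives the Donoho–Tanner curve. For (PQA),
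$$w=1-\frac2t\sqrt{\frac2\pi}+\frac1{t^2}.$$
The function $\Delta_t$ is concave and nondecreasing. It tends to $0$ as $p\to0$, and $p\le\Delta_t(p)<1$ for $p<1$. Hence it is an increasing bijection of $(0,1)$.

**Theorem 5.1.** *For each $\delta\in(0,1)$ there is $t_0(\delta)$ with the following property. Let $A$ have independent standard Gaussian entries, let $m/n\to\delta$, and fix $t\ge t_0(\delta)$. Then $p_t(A)$ converges in probability to the solution $p$ of $\Delta_t(p)=\delta$.*

*Proof.* By the Garnaev–Gluskin bound [10, 11], with probability tending to one,
$$\|h\|\le C\sqrt{\log(en/m)/m}\,\|h\|_1\qquad\text{for all }h\in\ker A. \tag{5.1}$$
Thus $A$ is $K(\delta)$-regular for some $K(\delta)$. We take $t_0=C_0K(\delta)^{22}$.

Fix $p\in(0,1)$, and let $x^*\sim\mu_p$ be independent of $A$. The function $G_t(x^*;\cdot)$ is the support function of the set
$$\mathcal U=\{u:\ u_i=\operatorname{sign}x_i^*-q(x_i^*/t)\text{ if }x_i^*\ne0,\ \ |u_i|\le1\text{ otherwise}\}.$$
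So the convex cone $\mathcal C=\{h:G_t(x^*;h)\le0\}$ has statistical dimension
$$d(\mathcal C)=\mathbb E_\zeta\inf_{\tau\ge0}\operatorname{dist}^2(\zeta,\tau\mathcal U),\qquad\zeta\sim N(0,I_n).$$
The function $n^{-1}\operatorname{dist}^2(\zeta,\tau\mathcal U)$ is an average of independent, identically distributed convex functions of $\tau$. It converges pointwise to the expression in the definition of $\Delta_t$. That expression is coercive, so the infima also converge. They are bounded by $\|\zeta\|^2/n$, so they converge in mean. Hence $d(\mathcal C)/n\to\Delta_t(p)$ in probability.

By [1, Theorem I], the probability that a uniformly random subspace of codimension $m$ meets $\mathcal C$ only at $0$ tends to one if $(m-d(\mathcal C))/\sqrt n\to\infty$. It tends to zero if this ratio tends to $-\infty$. Now $\mathcal C\cap V=\{0\}$ is equivalent to $W_t(x^*)>0$. So $\mathbb P(W_t(x^*)>0)$ tends to one if $\Delta_t(p)<\delta$, and to zero if $\Delta_t(p)>\delta$.

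On the other hand, fix $\varepsilon>0$ and condition on any $K(\delta)$-regular $A$ with $|p_t(A)-p|\ge\varepsilon$. By (3.4) and Lemma 2.2, $W_t(x^*)$ has the sign of $p_t(A)-p$ with probability at least $1-\eta(\varepsilon)$. Applying both facts at $p=\Delta_t^{-1}(\delta)\pm\varepsilon$, for small $\varepsilon$, proves the theorem. □

**Remark 5.2.** Together with Theorems 4.2 and 4.3, this determines the limiting phase diagram of Algorithm 1 for Gaussian matrices, Gaussian amplitudes and $t\ge t_0(\delta)$. For MCP, the curve agrees with the reconstruction limit predicted in [16], where $t$ corresponds to $a\lambda$.

### 5.2 An example with a small gain

The dependence of the gain on $K$ cannot be removed.

**Proposition 5.3.** *For every sufficiently large integer $j$, there is a sequence of $2j^4$-regular matrices with $n\to\infty$ such that the following statements hold for $x^*\sim\mu_p$ with probability tending to one.*

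(i) *If $p<1/2-2/j$, then* (1.1) *recovers $x^*$.*

(ii) *If $p>1/2+8/j$ and $t\in[1,\infty]$ is fixed, then $x^*$ is not stationary for $F_t$.*

*Proof.* Let $N=jr$ with $r\to\infty$. By (5.1), for large $j$ there is an $r\times N$ matrix $\Gamma$ whose kernel satisfies $\|y\|\le j\|y\|_1/\sqrt N$. Put $L=j^4$ and $n=(L+1)N$. Let $A$ have kernel
$$V=\{(y,\,2y/L,\dots,2y/L):\ \Gamma y=0\},$$
with $L$ copies of $2y/L$. For $h\in V$, we have $\|h\|_1=3\|y\|_1$ and $\|h\|\le3\|y\|$. Also $\dim V\ge N-r$. It follows that $A$ is $2j^4$-regular.

The $L$ copies contribute $2\sum_i(u_i|y_i|+v_iy_i)$ to $G_t(x^*;h)$. Here $u_i$ and $v_i$ are averages of $L$ independent variables. Their means are $1-p$ and $0$, and their variances are at most $1/(4L)$ and $2/L$. By the Cauchy–Schwarz inequality, this contribution differs from $2(1-p)\|y\|_1$ by at most $X\|y\|_1$, where $X$ does not depend on $y$ and
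$$\mathbb EX\le2j\big(\tfrac12+\sqrt2\big)/\sqrt L\le4/j .$$
For $t=\infty$, the first block contributes at least $-\|y\|_1$. Hence $3\varphi_\infty(p)\ge1-2p-4/j$, and Lemma 2.2 gives (i).

For (ii), let $T=\{i\le N:0<|x_i^*|\le12/j\}$. Then $\mathbb E|T|\ge4r$, so $|T|\ge3r$ with probability tending to one. Consider the signed columns $\operatorname{sign}(x_i^*)\Gamma_i$ for $i\in T$. At most $2\sum_{l<r}\binom{|T|-1}{l}$ sign patterns place $|T|$ vectors of $\mathbb R^r$ in a common open half-space through the origin [6]. When $|T|\ge3r$, this is $o(2^{|T|})$.

So with probability tending to one, the origin lies in the convex hull of the signed columns. This gives a nonzero $y\in\ker\Gamma$, supported on $T$, with $y_ix_i^*\le0$ for all $i\le N$. For this $y$, the first block contributes at most $-(1-12/j)\|y\|_1$. Since $W_t\le1$ always holds, we obtain $3\varphi_t(p)\le1-2p+16/j+o(1)$. Lemma 2.2 now gives (ii). □

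With $K=2j^4$, no choice of $t\ge1$ gains more than $12K^{-1/4}$ in density on these matrices. They also have $m/n\ge1-j^{-4}$ and an $L_1$ threshold near $1/2$. The class of $K$-regular matrices thus contains matrices whose thresholds are far from the Donoho–Tanner curve.

## 6 Conclusions

For Bernoulli–Gaussian signals and a sufficiently large scaling parameter, the advantage of (PQA) over $L_1$ minimization follows from the geometry of the kernel alone. On every $K$-regular matrix of sufficiently large size, the algorithm of [14] has a sharp transition. This transition coincides with the loss of stationarity of the signal, and it lies strictly above the $L_1$ transition.

The exponents of $K$ have not been optimized, and the guaranteed gain is numerically very small. The proofs assume noiseless data and exact solution of the subproblems. They use the presence of small nonzero entries, so they do not cover signals of constant amplitude. We have not determined the transition of the algorithm for small $t$, nor compared it with $L_{1/2}$ regularization.
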